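\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Rmax{\R_{\max}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\tO{\widetilde{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Lexicographic tropical pseudoquadratic optimization and max-balancing to high accuracy in nearly quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an irreducible $n\times n$ tropical matrix, with finite entries at most $M$ in absolute value, can be max-balanced to accuracy $\epsilon$ by a deterministic algorithm in $\tO(n^2\log(M/\epsilon))$ operations. For dense matrices this is nearly linear in the size of the input, whereas the known exact algorithms are cubic. The same bound holds for lexicographic pseudoquadratic optimization over an alcoved polyhedron, for integer data and a strongly connected objective, and for lexicographically minimal Lipschitz extension on graphs. The method is value iteration in an auxiliary parametric mean-payoff game. Under general two-sided constraints the lexicographic problem is NP-hard.
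\end{abstract}

\section{Introduction}

Tropical optimization deals with minimax problems that look linear or quadratic once maximum is taken as addition and addition as multiplication~\cite{But}. Krivulin solved many such problems in closed form, see for instance~\cite{Kri}. Parsons, Sergeev and Wang~\cite{PSW} treated pseudolinear and pseudoquadratic objectives under general two-sided constraints, using the mean-payoff game approach of~\cite{AGG,GKS}. Each step of their Newton scheme minimizes the objective over an alcoved polyhedron and returns one of the many optimal points. They note that the available formula for the pseudoquadratic step costs $O(n^5)$ operations. Here we approximate a canonical optimal point of this step, to high accuracy, in little more time than it takes to read a dense input.

We work over $\Rmax=\R\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, extended to matrices as usual. We write $x^-$ for the row vector $(-x_i)$. The pseudoquadratic function $x^-\otimes C\otimes x\oplus x^-\otimes p\oplus q^-\otimes x$ is the largest of the finite \emph{terms}
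\begin{equation}\label{e:terms}
c_{ij}+x_j-x_i,\qquad p_i-x_i,\qquad x_i-q_i .
\end{equation}
In the scheduling model of~\cite{PSW}, the terms describe flow times of tasks and deviations from target dates. An optimal schedule controls only the worst of them. It is natural to minimize next the second worst, then the third worst, and so on. We say that $x$ minimizes a family of terms \emph{lexicographically} if the list of their values, sorted in non-increasing order, is lexicographically least.

\begin{problem}[Lexicographic pseudoquadratic optimization]\label{pr:quad}
Given $C,R\in\Rmax^{n\times n}$, $p,l\in\Rmax^n$ and $q,u\in(\R\cup\{+\infty\})^n$, minimize the terms~\eqref{e:terms} lexicographically over $x\in\R^n$ subject to $R\otimes x\le x$ and $l\le x\le u$.
\end{problem}

\begin{problem}[Balancing]\label{pr:bal}
Given a strongly connected digraph with $n$ nodes and $m$ arcs (parallel arcs allowed), and real numbers $a_e$ and $t_e>0$ for each arc $e=(i,j)$, minimize the terms $f_e(x)=(a_e+x_j-x_i)/t_e$ lexicographically over $x\in\R^n$.
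\end{problem}

The solution $x^*$ of Problem~\ref{pr:bal} is unique up to an additive constant, so we measure errors by $\osc z=\max_i z_i-\min_i z_i$. Put $\lambda_0=\max_e a_e/t_e$ and $\Delta=n\max_e(\lambda_0t_e-a_e)$. Operations are arithmetic operations, comparisons and roundings. The symbol $\tO$ hides a fixed power of $\log(m+n)$.

\begin{theorem}\label{t:main}
For any $\epsilon>0$, a deterministic algorithm finds $x$ with $\osc(x-x^*)\le\epsilon$ in $\tO\big((m+n^2)\log(2+\Delta/\epsilon)\big)$ operations. If the $a_e$ and $t_e$ are integers of absolute value at most $M$ and $\epsilon\le1/2$, then $\Delta\le 2nM^2$ and all numbers used have $O(\log(nM/\epsilon))$ bits.
\end{theorem}

Below we assume $M\ge1$ and $0<\epsilon\le1/2$. A matrix is \emph{max-balanced}~\cite{SS} if, for each cut of its digraph, the largest weights in the two directions are equal. The \emph{lex-minimal Lipschitz extension}~\cite{KRSS} of values given at some nodes of a graph minimizes the absolute slopes along the edges lexicographically.

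\begin{corollary}\label{c:main}
Each of the following vectors can be found within $\epsilon$ in every coordinate, deterministically, in $\tO(n^2\log(M/\epsilon))$ operations:
\begin{itemize}
\item[(i)] the vector $x$ with $x_1=0$ for which $(c_{ij}+x_j-x_i)$ is max-balanced, where $C\in\Rmax^{n\times n}$ is irreducible with finite entries in $[-M,M]$;
\item[(ii)] the lex-minimal Lipschitz extension on a connected simple graph with $n$ nodes, edge lengths in $[1,M]$ and prescribed values in $[-M,M]$.
\end{itemize}
\end{corollary}

For Problem~\ref{pr:quad} we set $x_0=0$ and attach the arcs $(i,j)$, $(i,0)$ and $(0,i)$ to the three kinds of terms in~\eqref{e:terms}. The objective is \emph{strongly connected} if the resulting digraph on $\{0,\dots,n\}$ is. This holds, for example, when $p$ and $q$ are finite.

\begin{theorem}\label{t:quad}
Suppose that Problem~\ref{pr:quad} is feasible, its objective is strongly connected, and its finite data are integers in $[-M,M]$. Then it has a unique solution $x^\circ$. In $\tO(n^2\log(M/\epsilon))$ operations one can find a feasible $x$ that minimizes the pseudoquadratic function exactly and satisfies $\|x-x^\circ\|_\infty\le\epsilon$.
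\end{theorem}

Max-balancing was introduced by Schneider and Schneider~\cite{SS}. It is used in matrix preconditioning~\cite{HPTH} and in distributing slack in logic chips~\cite{AKSV}. The fastest algorithm that we know of is due to Young, Tarjan and Orlin~\cite{YTO}. It is exact and takes $O(mn+n^2\log n)$ time. For the weaker requirement that only single-node cuts be balanced within $\epsilon$, Schulman and Sinclair~\cite{SchS} proved that a variant of Osborne's iteration needs $O(n^3\log(nM/\epsilon))$ steps. Orlin and V\'egh~\cite{OV} balance all cuts of a nonnegatively weighted digraph up to a constant factor in $O(m\sqrt n\log n)$ time. Kyng, Rao, Sachdeva and Spielman~\cite{KRSS} compute the lex-minimal extension in expected time $\tO(mn)$. Shortest paths with negative weights now take almost linear time~\cite{HLLZ}, and so does the minimum cycle mean for integer weights~\cite{BCF}. This gives only the first entry of the sorted list. Up to $n-1$ successive levels remain to be found, each depending on the previous ones.

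Theorem~\ref{t:main} improves the dependence on the size of the graph from $mn$ to $m+n^2$, up to logarithms. It brings no gain for very sparse graphs, and the algorithm is neither exact nor strongly polynomial. We have not tried to optimize the power of the logarithm.

Like~\cite{SS,YTO}, we move a parameter, maintain a feasible potential and contract cycles as they become tight. We add two-sided tropical inequalities which keep most arcs far from tight, so that these arcs rarely need attention. The inequalities are a weighted analogue of the counting rule of Bender, Fineman, Gilbert and Tarjan~\cite{BFGT} for incremental cycle detection; lazy inspection of arcs is also used in~\cite{GVW}. They can become unsolvable, but only because some set of nodes is already rigid enough to be contracted with a small error. The main work is to prove a quantitative form of this statement. We also use proximity scaling in the spirit of~\cite{HS}, ball-growing covers as in~\cite{CLRS}, and, in the analysis only, random hitting sets as in~\cite{UY}.

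Section~\ref{s:prel} collects facts about balanced vectors and covers. Section~\ref{s:MPG} introduces the parametric game, and Section~\ref{s:alg} formulates the algorithm. Section~\ref{s:desc} bounds the descent of the potential, and Section~\ref{s:ops} counts the operations. Section~\ref{s:quad} treats pseudoquadratic optimization and gives an example.

\section{Preliminaries}\label{s:prel}

\subsection{Balanced vectors}

Consider Problem~\ref{pr:bal}. Loops give constant terms and are discarded. A vector $y$ is \emph{balanced at} a nonempty proper set of nodes $S$ if
\[
\max_{e\text{ leaves }S}f_e(y)=\max_{e\text{ enters }S}f_e(y).
\]
The following observation will be used repeatedly.

\begin{itemize}
\item[$(*)$] If $y'-y$ is not constant and $S$ is the set where it attains its maximum (or its minimum), then $y$ and $y'$ are not both balanced at $S$.
\end{itemize}
Indeed, on passing from $y$ to $y'$, the terms of the arcs crossing the cut in one direction all increase strictly, and those in the other direction all decrease strictly.

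Let $\cP$ be a partition of the nodes into \emph{groups}, and let $x\in\R^n$. We call $y$ \emph{balanced for} $(\cP,x)$ if $y-x$ is constant on each group and $y$ is balanced at every nonempty proper union of groups.

\begin{proposition}\label{p:bal}
A vector balanced for $(\cP,x)$ exists and is unique up to an additive constant. Among all $y$ with $y-x$ constant on each group, it minimizes lexicographically the terms of the arcs that join different groups.
\end{proposition}
\begin{proof}
By strong connectivity, the sublevel sets of the largest of these terms are compact modulo constants. Minimizing in turn the sum of the $k$ largest terms, for $k=1,2,\dots$, gives a lexicographic minimizer. If it were not balanced at a union of groups $S$, a small shift of its coordinates in $S$ would improve it. Uniqueness follows from~$(*)$.
\end{proof}

For the partition into singletons this vector is $x^*$; this description of $x^*$ is classical~\cite{SS,RSS}. Since $f_e(x^*)\le\max_{e'}f_{e'}(0)=\lambda_0$, we have $x^*_j-x^*_i\le\lambda_0t_e-a_e$ for every arc $e=(i,j)$. Hence $\osc x^*\le\Delta$.

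\begin{proposition}\label{p:merge}
Let $\cP'$ be obtained from $\cP$ by merging some groups into one group $K$. Let $y$ be balanced for $(\cP,x)$ and $y'$ for $(\cP',x)$. Then $\osc(y'-y)\le\osc\big((y-x)|_K\big)$.
\end{proposition}
\begin{proof}
The vector $z=y'-y$ is constant on the groups of $\cP$. If its maximum were not attained in $K$, the set where it is attained would be a proper union of groups of both partitions, contradicting~$(*)$. The same holds for the minimum. So $\osc z=\osc(z|_K)$, and $y'-x$ is constant on $K$.
\end{proof}

\subsection{Covers}

In a digraph with nonnegative arc lengths, the \emph{diameter} of a set of nodes is the largest distance from one of them to another. The next statement is a variant of known results on roundtrip covers~\cite{CLRS}. It is proved in the Appendix.

\begin{proposition}\label{p:cover}
Let $H$ be a digraph with nonnegative arc lengths and at most $N$ nodes and arcs in total, where $N\ge2$, and let $\delta>0$. In $O(N\log^2N)$ operations one can list sets of nodes, each of diameter $O(\delta\log^2N)$ in $H$, with the following property. Every set that induces a subgraph of diameter at most $\delta$ is contained in one of the listed sets.
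\end{proposition}

\section{MPG representation of balancing}\label{s:MPG}

From now on $n$ is an upper bound on the number of nodes, so we may assume that it exceeds any given absolute constant. Put $L=\lceil\log_2n\rceil$. Let $P$ be the least power of two with $P\ge c_1L^4$, where the constant $c_1\ge128$ is fixed in Section~\ref{s:desc}. A \emph{scale} is a power of two $r$ with $1\le r\le nP$. We take $n$ so large that $nP\le n^2$, and write $\kappa(r)=\lceil r/P\rceil$.

\subsection{The graph of groups}

The algorithm maintains a real parameter $\lambda$, an integer vector $x\le0$ and a partition into groups. The parameter only decreases and groups only merge. The vector $x$ changes only by \emph{lowering} a group, that is, by subtracting $1$ from all its coordinates. A merge creates a new group and the merged groups cease to exist, so fewer than $2n$ groups ever occur.

The inequality $f_e(x)\le\lambda$ reads $x_j\le x_i+\lambda t_e-a_e$. We round and truncate its coefficient, putting
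\[
w_e=\min\{\lceil\lambda t_e-a_e\rceil,\ n^3\}.
\]
The \emph{graph of groups} has an arc $(I,J)$ whenever $I\ne J$ and some original arc goes from $I$ to $J$. Its \emph{length} is
\[
\ell(I,J)=\min\{w_e+x_i-x_j\colon e=(i,j),\ i\in I,\ j\in J\}=w_{IJ}+\xi_I-\xi_J .
\]
Here $-\xi_I$ is the number of times $I$ has been lowered since it was formed, and $w_{IJ}$ is an integer depending only on $\lambda$. We will maintain the following invariant.
\begin{itemize}
\item[(I)] For every group $J$ and integer $s\ge0$, at most $s|J|$ arcs of the graph of groups enter $J$ and have length at most $s$.
\end{itemize}
In particular, all lengths are at least $1$.

\subsection{A parametric two-sided system}

We try to keep $\xi$ in the tropical polyhedron defined by
\begin{equation}\label{e:system}
(|Y|+1)\otimes\xi_J\le\bigoplus_{I\in Y}w_{IJ}\otimes\xi_I ,
\end{equation}
where $J$ is any group and $Y$ is any nonempty set of its in-neighbours. Equivalently, for each $s\ge0$, at most $s$ arcs entering $J$ should have length at most $s+1$. By~\cite{AGG}, this system corresponds to a mean-payoff game (MPG) with parameter $\lambda$. At $J$, player Min chooses $Y$ and collects $|Y|+1$. Player Max then moves to some $I\in Y$ and receives $w_{IJ}$. We will run an approximate value iteration for this game, without listing its exponentially many moves.

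Each arc $(I,J)$ has a \emph{stored length} $\tilde\ell$, which is its length when it was created or last \emph{refreshed}. An arc is refreshed as soon as one of $w_{IJ}$, $\xi_I$, $\xi_J$ has decreased by at least $\tilde\ell/4$ since that time. Therefore
\begin{equation}\label{e:stored}
\tilde\ell/2<\ell<5\tilde\ell/4 .
\end{equation}
A group $J$ is \emph{crowded} if, for some power of two $k$, at least $k$ arcs entering $J$ have $\tilde\ell<4k$. In this case we fix one such $k$ and the tails of exactly $k$ such arcs, and call this set the \emph{crowd} of $J$.

\begin{proposition}\label{p:crowd}
A group that is not crowded satisfies all its inequalities~\eqref{e:system}. If a group has a crowd of size $k$, the arcs from the crowd to the group have length at most $5k-1$.
\end{proposition}
\begin{proof}
Suppose that $s+1$ arcs entering $J$ have length at most $s+1$. Take a power of two $k$ with $k\le s+1<2k$. By~\eqref{e:stored} these arcs have $\tilde\ell<4k$, so $J$ is crowded. The second claim also follows from~\eqref{e:stored}.
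\end{proof}

\section{Value iteration with merging}\label{s:alg}

\subsection{Formulation}

For each scale $r$ we keep a list $\cL_r$ of groups, with repetitions. A \emph{block} of a list consists of the positions $\alpha2^\beta+1,\dots,(\alpha+1)2^\beta$, for integers $\alpha,\beta\ge0$. To \emph{test} a block of $\cL_r$ means the following.

Let $H$ be the digraph whose nodes are the current groups containing an entry of the block, and whose arcs are the arcs of length at most $r$ between them. Apply Proposition~\ref{p:cover} to $H$ with $\delta=2r$, and go through the listed sets. Whenever the members of a set currently lie in more than $\kappa(r)$ groups, merge these groups.

The listed sets have diameter at most $c_0rL^2$, where $c_0$ is an absolute constant. Let $D$ be the least power of two with $D\ge2c_0nPL^2$. Thus $D=O(nL^6)$.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
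\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{One scaling phase\label{a:phase}}
\begin{algorithmic}[1]
\REQUIRE An instance of Problem~\ref{pr:bal} with $\osc x^*\le D$.
\STATE Start with $x=0$, singleton groups, empty lists, and $\lambda$ so large that all $w_e=n^3$.
\WHILE{there are at least two groups}
\IF{no group is crowded}
\STATE Decrease $\lambda$ until the first moment when an arc is refreshed.
\ELSE
\STATE Lower all crowded groups simultaneously (a \emph{round}).
\STATE For each scale $r$, append to $\cL_r$ every group for which this was lowering number $1$, $r+1$, $2r+1,\dots$.
\STATE Test every block that has just been filled.
\ENDIF
\ENDWHILE
\ENSURE $x$.
\end{algorithmic}
\end{algorithm}

For the analysis, we stop the run immediately after a round that brings some coordinate to $-n^2$. Proposition~\ref{p:descent} will show that this never happens. With this convention there are at most $n^3$ rounds, and each list has at most $n^3$ entries.

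\begin{proposition}\label{p:inv}
Invariant (I) holds throughout.
\end{proposition}
\begin{proof}
Initially all lengths equal $n^3$, so (I) holds. In a round, the arcs entering a crowded group do not get shorter. Any other group satisfies~\eqref{e:system}, and the arcs entering it get shorter by at most $1$, so (I) holds for it afterwards. While $\lambda$ decreases, no group is crowded and~\eqref{e:system} holds until the last moment. At that moment lengths drop by at most $1$, and the same argument applies. In a merge, the bounds $s|J|$ of the merged groups add up, and no other group gains a short entering arc.
\end{proof}

We record two consequences. First, suppose that an original arc $e=(i,j)$ joins different groups at some moment $\sigma$. Then
\begin{equation}\label{e:persist}
w_e(\sigma)+x_i-x_j\ge1\quad\text{at all later moments.}
\end{equation}
This follows from (I) while $e$ joins different groups, and afterwards $x_i-x_j$ does not change. Second, a closed walk in the graph of groups projects, at any later moment, to a closed walk that is no longer. Indeed, lowering does not change its length, weights do not increase, and merging only shortens arcs or deletes arcs of positive length.

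\subsection{Accuracy}

\begin{proposition}\label{p:acc}
At any moment, let $y$ be balanced for the current partition and the current $x$. Then:
\begin{itemize}
\item[(i)] $y_j-y_i\le\lambda t_e-a_e$ for each arc $e=(i,j)$ joining different groups;
\item[(ii)] $\osc(y-x^*)\le D/2$.
\end{itemize}
In particular, the output of Algorithm~\ref{a:phase} satisfies $\osc(x-x^*)\le D/2$.
\end{proposition}
\begin{proof}
For an arc joining different groups, (I) gives $x_j-x_i\le w_e-1<\lambda t_e-a_e$, that is, $f_e(x)<\lambda$. By Proposition~\ref{p:bal}, $f_e(y)\le\lambda$ for all such arcs. This is (i).

Lowering a group does not affect $y$, so $y$ changes only at merges. Consider a merge during a test at scale $r$. An original arc that realizes a length at most $r$ has $w_e\le r+n^2<n^3$, so its weight is not truncated. For such an arc, (i) gives
\[
(y_j-x_j)-(y_i-x_i)\le w_e+x_i-x_j .
\]
Summing along paths shows that $y-x$ has oscillation at most $c_0rL^2$ on the merged set. By Proposition~\ref{p:merge}, the change of $y$ has oscillation at most $c_0rL^2$. The merge reduces the number of groups by at least $\kappa(r)\ge r/P$. So all merges together change $y$ by at most $c_0nPL^2\le D/2$. When one group is left, $y-x$ is constant.
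\end{proof}

\section{Bounding the descent}\label{s:desc}

Fix a round $T\le n^3$ of the run. For $0\le\tau<T$, \emph{state} $\tau$ is the moment just before round $\tau+1$. State $T$ is the moment just after round $T$. Let $B_\tau(I,r)$ be the \emph{ball} consisting of $I$ and all groups that lie, at state $\tau$, on a closed walk through $I$ of length at most $r$.

\subsection{Large balls cannot move far}

\begin{proposition}\label{p:prompt}
Let $r$ be a scale and $\sigma<\tau<T$. Suppose that some node $i$ of a group in $B_\sigma(I,r)$ is lowered at least $3r(6L+2)$ times between states $\sigma$ and $\tau$. Then at state $\tau$ the nodes of this ball lie in at most $\kappa(r)$ groups.
\end{proposition}
\begin{proof}
Let $Z$ be the set of original nodes in the ball. At state $\sigma$ and at all later moments, the groups meeting $Z$ induce a subgraph of diameter at most $2r$, using only arcs of length at most $r$.

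Divide the rounds between $\sigma$ and $\tau$ into $6L+2$ consecutive spans, in each of which $i$ is lowered at least $3r$ times. Take $j\in Z$. At the start of a span there is a path of length at most $2r$ from the group of $i$ to the group of $j$. Summing~\eqref{e:persist} along this path at the end of the span shows that $j$ is lowered at least $r$ times in the span. These $r$ lowerings either all belong to one group or include the first lowering of a new group. In both cases a group containing $j$ is appended to $\cL_r$ during the span.

The entries appended between $\sigma$ and $\tau$ form an interval of $\cL_r$, which is a disjoint union of at most $6L+2$ blocks. Hence one of these blocks contains all the entries of some span. When that block is tested, all groups meeting $Z$ are nodes of $H$, so they lie in one listed set. After the test they lie in at most $\kappa(r)$ groups.
\end{proof}

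\subsection{The main estimate}

\begin{proposition}\label{p:descent}
If the absolute constant $c_1$ is large enough, then $x_i\ge-\Gamma$ for all $i$ throughout the run, where $\Gamma=O(nL^6)$.
\end{proposition}

We trace the causes of the descent of a node backwards in time, along a walk. A step from a crowd of size $k$ accounts for a descent of $O(k)$. We route such steps through a sample of about a $1/k$ fraction of the groups. The walk can return to a sampled group only along a closed walk, and short closed walks through many groups are removed by merging.

\begin{proof}
\textbf{Step 1: a reference vector.} Let $y$ be balanced for the partition and the vector $x$ at state $T$, normalized by $\max_iy_i=0$. By Proposition~\ref{p:acc}, $y_i\ge-3D/2$ for all $i$. Put $z(\tau)=y-x(\tau)$. Then $z(0)\le0$, and $z(\tau)$ is constant on each group of state $\tau$. It suffices to prove that $z_i(T)\le O(nPL^2)$ for all $i$.

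For an arc $e=(i,j)$ joining different groups at state $\tau$, put
\[
\omega_e(\tau)=w_e(\tau)+y_i-y_j .
\]
This number does not increase with $\tau$, and it is nonnegative. If $e$ still joins different groups at state $T$, nonnegativity follows from Proposition~\ref{p:acc}(i) and $\osc y\le n^3$. Otherwise $y_i-y_j=x_i(T)-x_j(T)$, and it follows from~\eqref{e:persist}.

If $e$ realizes the length $\ell$ of an arc of the graph of groups, then $z_j=z_i+\ell-\omega_e$. So the length of a closed walk equals the sum of its numbers $\omega_e$. Moreover, suppose that $e=(i,j)$ realizes an arc from a crowd of size $k$ at state $\tau$. Then Proposition~\ref{p:crowd} gives
\begin{equation}\label{e:step}
z_j(\tau+1)\le z_i(\tau)+5k-\omega_e(\tau).
\end{equation}

\textbf{Step 2: marks.} For each power of two $r$, go through the states $\tau=0,\dots,T-1$ and do the following. First close every open $r$-mark of which at most $\kappa(r)$ groups still exist. Then, as long as some ball $B_\tau(I,r)$ contains $2\kappa(r)$ groups that belong to no open $r$-mark, open a new \emph{$r$-mark} consisting of these $2\kappa(r)$ groups. A group is \emph{$r$-marked} at state $\tau$ if it belongs to an $r$-mark that is open after this. A mark needs $2\kappa(r)\le n$, so marks occur only for the $O(L)$ scales. They have three properties.
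\begin{itemize}
\item[(M1)] Each ball $B_\tau(I,r)$ contains fewer than $2\kappa(r)$ groups that are not $r$-marked.
\item[(M2)] There are at most $2n/\kappa(r)$ $r$-marks.
\item[(M3)] Suppose that an $r$-mark is opened at state $\sigma$ and is still open at state $\tau$. Then each of its groups that exists at $\tau$ is lowered $O(rL)$ times between $\sigma$ and $\tau$.
\end{itemize}
Property (M1) holds by construction, and (M3) follows from Proposition~\ref{p:prompt}. For (M2), consider for each group the last of the states $0,\dots,T-1$ at which it exists. Each mark is open at this last state for at least $\kappa(r)$ of its groups. A group belongs to at most one open $r$-mark at a time, and there are fewer than $2n$ groups.

A \emph{label} is a group together with a maximal interval of states in $\{0,\dots,T-1\}$ during which the group exists and the set of open marks containing it does not change. By (M2), the $r$-marks have at most $4n$ members in total. Hence there are $O(nL)$ labels. We identify a group at a given state with its label at that state.

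\textbf{Step 3: hubs.} Let $k_0$ be the power of two with $64L\le k_0<128L$, so that $k_0\le P$. Fix a power of two $k\le n$ and put $g=\max\{1,k/k_0\}$. Note that $gP\ge k$. There is a set of labels, called \emph{$k$-hubs}, with the following properties.
\begin{itemize}
\item[(H1)] There are $O(nL/g)$ $k$-hubs.
\item[(H2)] For each power of two $r\ge gP$, each ball $B_\tau(I,r)$ contains at most $k_0r/(4gP)$ $k$-hubs that are not $r$-marked.
\item[(H3)] If $g=1$, every label is a $k$-hub. If $g>1$, every crowd of size $k$ contains at least $k_0/2$ $k$-hubs.
\end{itemize}
To see this, choose each label independently with probability $1/g$. By Markov's inequality, (H1) holds with probability at least $1/2$. By (M1), the expected count in (H2) is less than $2r/(gP)$. By Chernoff's bound, (H2) fails for a given ball with probability at most $2^{-k_0r/(4gP)}$, and (H3) fails for a given crowd with probability at most $\exp(-k_0/8)$. There are at most $n^4$ pairs $(\tau,I)$. Summing over them and over $r$ gives a total below $1/2$, so a suitable choice exists.

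\textbf{Step 4: a backward walk.} Fix a node $v$. Starting from the pair $(v,T)$, we move backwards until we reach state $0$. At a pair $(j,\tau+1)$, let $J$ be the group of $j$ at state $\tau$, and apply the first rule that fits.
\begin{itemize}
\item[(a)] If $J$ belongs at state $\tau$ to an open mark, opened at state $\sigma$, go to $(j,\sigma)$.
\item[(b)] If $J$ is not crowded at state $\tau$, go to $(j,\tau)$.
\item[(c)] Let $k$ be the size of the crowd of $J$. Suppose that a member $I$ of the crowd belongs to an open $r$-mark with $r\ge k$, opened at state $\sigma$. Go to $(i,\sigma)$, where $i\in I$.
\item[(d)] Otherwise choose a $k$-hub $I$ in the crowd and go to $(i,\tau)$, where $i\in I$. We call this a \emph{$k$-move}. If possible, choose a hub that has not yet been chosen in a $k$-move. If all have been, choose the one whose most recent choice, in the order of this construction, is the oldest.
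\end{itemize}
In cases (c) and (d) the walk \emph{uses}, at state $\tau$, an original arc $e$ that realizes $\ell(I,J)$. Let $\Omega\ge0$ be the sum of the numbers $\omega_e(\tau)$ over all used arcs, and let $N_k$ be the number of $k$-moves.

Each mark is invoked at most once in (a) and (c), because afterwards only states preceding its opening are inspected. By (M2) and (M3), these moves contribute at most $\sum_r(2n/\kappa(r))\,O(rL)=O(nPL^2)$ to $z_v(T)$, apart from the terms $-\omega_e$. Using~\eqref{e:step} and $z(0)\le0$, we obtain
\begin{equation}\label{e:total}
z_v(T)\le O(nPL^2)+\sum_k5kN_k-\Omega .
\end{equation}

\textbf{Step 5: counting the $k$-moves.} Fix $k$, and number the $k$-moves $s=1,\dots,N_k$ in order of increasing state. Let move $s$ use its arc at state $\tau_s$ and have hub $h_s$. If $h_s$ is the hub of a later $k$-move, let $s^+$ be the first such move. The number of moves for which $s^+$ is undefined is at most the number of hubs.

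Suppose that $s^+$ is defined. The \emph{loop} of $s$ consists of the arcs used at states in $[\tau_s,\tau_{s^+})$. Let $\Omega_s$ be their contribution to $\Omega$. The head group of each used arc is contained in the tail group of the next one. Hence at state $\tau_{s^+}$ the loop projects to a closed walk through $h_s$, whose length is at most $\Omega_s$ by Step 1.

Let $\nu_s$ be the number of $k$-hubs whose interval ends in $[\tau_s,\tau_{s^+})$. The hub of a $k$-move is not $r$-marked for any $r\ge k$, since rule (c) did not apply. This remains true throughout its interval.

We claim that
\begin{equation}\label{e:long}
\nu_s=0\quad\text{implies}\quad\Omega_s>gP .
\end{equation}
Suppose on the contrary that $\nu_s=0$ and $\Omega_s\le gP$. Then every hub on the loop still exists at state $\tau_{s^+}$ and lies in $B_{\tau_{s^+}}(h_s,gP)$.
\begin{itemize}
\item If $g>1$, the choice rule in (d) shows that every hub in the crowd of move $s$ is the hub of one of the moves $s,\dots,s^+-1$. By (H3) there are at least $k_0/2$ of them. This contradicts (H2).
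\item If $g=1$, the head of the arc of move $s$ is also a hub. It differs from $h_s$, and it is unmarked because rule (a) did not apply. So the ball contains two groups that are not $P$-marked. This contradicts (M1), as $\kappa(P)=1$.
\end{itemize}
This proves~\eqref{e:long}.

Say that move $s$ has \emph{class} $\beta$ if $2^\beta\le s^+-s<2^{\beta+1}$. Fix $\beta$ and cut the sequence of $k$-moves into \emph{windows} of $2^\beta$ consecutive moves. Consider a window with $\mu\ge1$ moves of class $\beta$, and let $s$ be the first of them. These $\mu$ moves have distinct hubs, and all of them precede $s^+$. At least $\mu-\nu_s$ of these hubs still exist at state $\tau_{s^+}$. They lie in $B_{\tau_{s^+}}(h_s,r)$, where $r$ is the least power of two with $r\ge\max\{gP,\Omega_s\}$. By (H2) and~\eqref{e:long},
\[
\mu\le\nu_s+\frac{k_0}{4}\max\Big\{1,\frac{2\Omega_s}{gP}\Big\}\le k_0\Big(\nu_s+\frac{\Omega_s}{gP}\Big).
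\]
The moves $s,\dots,s^+$ lie within this window and the next two. So each state belongs to at most three of the intervals $[\tau_s,\tau_{s^+})$ obtained from the different windows. Summing over the windows and using (H1), we find that there are $O(L)(nL+\Omega/P)/g$ moves of class $\beta$.

There are $O(L)$ classes, and $k\le k_0g$. Hence $kN_k=O(L^3)(nL+\Omega/P)$, and
\[
\sum_k5kN_k\le c_2L^4\,(nL+\Omega/P)
\]
for an absolute constant $c_2$ that does not depend on $c_1$. Take $c_1\ge c_2$. Then the terms containing $\Omega$ in~\eqref{e:total} have a nonpositive sum, and $z_v(T)\le O(nPL^2)=O(nL^6)$.
\end{proof}

For large $n$ we have $\Gamma<n^2$, so the run is never stopped artificially.

\section{The number of operations}\label{s:ops}

\begin{proposition}\label{p:time}
Algorithm~\ref{a:phase} terminates after $\tO(m+n^2)$ operations.
\end{proposition}
\begin{proof}
Let $\theta(J)$ be the number of lowerings of the group $J$. By Proposition~\ref{p:descent},
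\begin{equation}\label{e:work}
\sum_J|J|\,\theta(J)\le n\Gamma=\tO(n^2).
\end{equation}
Each merge creates at most $2n$ arcs, so the graph of groups has $O(n^2)$ arcs over the whole run.

\textbf{Refreshes.} A refresh has \emph{level} $\beta$ if the old stored length lies in $[2^\beta,2^{\beta+1})$. There are $O(L)$ levels. Fix $\beta$, and divide the life of a group $J$ into at most $1+\theta(J)/2^\beta$ periods, each containing at most $2^\beta$ lowerings of $J$.

Suppose that an arc $(I,J)$ has a refresh of level $\beta$ in some period. Its length is then at most $4\cdot2^\beta$, and it stays between $1$ and $5\cdot2^\beta$ for the rest of the period. So $w_{IJ}+\xi_I$ and $\xi_J$ decrease by $O(2^\beta)$ during the rest of the period. Hence the arc has $O(1)$ refreshes of level $\beta$ in this period.

By (I), at most $\min\{n,5\cdot2^\beta|J|\}$ such arcs exist at the end of the period. The others are destroyed during the period, which happens once to each arc. By~\eqref{e:work}, there are $O(n^2+n\Gamma)$ refreshes of level $\beta$ in total. Each decrease of $\lambda$ ends with a refresh, so the algorithm terminates.

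\textbf{Data structures.} As a function of $\lambda$, the weight $w_{IJ}$ is the ceiling of a lower envelope of lines, two for each original arc from $I$ to $J$. We store each envelope in an insertion-only convex hull structure~\cite{Pre}, together with an additive offset. Inserting a line, evaluating the envelope, and finding where it falls to a given value each take $O(\log m)$ operations. At a merge we update the offsets and unite envelopes by inserting the lines of the smaller into the larger. This costs $\tO(m+n^2)$ in total.

Due refreshes are found from priority queues: one keyed by $\lambda$, and one for each group $J$ keyed by $\xi_J$. Each group keeps its entering arcs in lists according to $\lfloor\log_2\tilde\ell\rfloor$, and the sizes of these lists determine whether it is crowded. Thus every refresh and every lowering of a group costs $\tO(1)$.

\textbf{Tests.} Fix a scale $r$. To build $H$ we scan, for each of its nodes $J$, the entering arcs with $\tilde\ell<2r$. By~\eqref{e:stored} and (I), there are $O(\min\{n,r|J|\})$ of them. By Proposition~\ref{p:cover}, the cost of a test is nearly linear in the number of entries and scanned arcs.

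Each entry belongs to $O(L)$ blocks. If its group $J$ still exists when the block is tested, we charge $O(n)$ to the first entry of $J$ and $O(r|J|)$ to any later entry. There are at most $\theta(J)/r$ later entries, so by~\eqref{e:work} the total is $\tO(n^2)$. If $J$ no longer exists, we charge $O(n)$ to $J$. This happens for at most two blocks of each size, which adds $\tO(n^2)$. Finally, there are $O(L)$ scales.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We maintain a vector $\bar x$ and a power of two $\Delta'$ with $\osc(x^*-\bar x)\le\Delta'$. We start with $\bar x=0$ and $\Delta\le\Delta'<2\Delta$; if $\Delta\le\epsilon$ we simply return $0$.

Replace each $a_e$ by $(a_e+\bar x_j-\bar x_i)D/\Delta'$. The new instance has the solution $(x^*-\bar x)D/\Delta'$, so Algorithm~\ref{a:phase} applies to it. Let $x$ be the output. By Proposition~\ref{p:acc}, we may replace $\bar x$ by $\bar x+x\Delta'/D$ and $\Delta'$ by $\Delta'/2$. After $O(\log(2+\Delta/\epsilon))$ phases we have $\Delta'\le\epsilon$.

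For integer data, all coordinates of $\bar x$ and all modified numbers $a_e$ are dyadic rationals with $O(\log(nM/\epsilon))$ bits. The values of $\lambda$, and the breakpoints of the envelopes, are quotients of numbers of this size.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
For (i), take $a_e=c_{ij}$ and $t_e=1$, and use Proposition~\ref{p:bal}. For (ii), identify all nodes with prescribed values, moving these values into the numbers $a_e$. Replace each edge by two opposite arcs, with $t_e$ equal to its length. The sorted list of signed slopes begins with the sorted list of absolute slopes and is determined by it. In both cases $\Delta=O(nM^2)$.
\end{proof}

\section{Pseudoquadratic optimization}\label{s:quad}

\subsection{Alcoved polyhedra}

\begin{proof}[Proof of Theorem~\ref{t:quad}]
Put $x_0=0$. Write each term as $a_e+x_j-x_i$ and call its arc \emph{soft}. Write each constraint as $a_e+x_j-x_i\le0$ and call its arc \emph{hard}. The diagonal terms are constant and are ignored. A solution $x^\circ$ exists by compactness, as in Proposition~\ref{p:bal}.

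Shortest path distances give a feasible point of oscillation at most $nM$, so every term at $x^\circ$ is at most $(n+1)M$. Each soft arc lies on a cycle of at most $n+1$ soft arcs, and the terms along this cycle sum to at least $-(n+1)M$. Hence all terms at $x^\circ$ lie in $[-\Lambda,\Lambda]$, where $\Lambda=(n+1)^2M$.

Let $x^\eta$ solve Problem~\ref{pr:bal} with $t_e=1$ on soft arcs and $t_e=\eta>0$ on hard arcs. We claim that
\begin{equation}\label{e:eta}
\osc(x^\eta-x^\circ)\le n\eta\Lambda .
\end{equation}
Otherwise there is a nonempty proper set $S$ such that each value of $x^\eta-x^\circ$ in $S$ exceeds each value outside $S$ by more than $\eta\Lambda$. Let $\gamma\in[-\Lambda,\Lambda]$ be the largest term at $x^\circ$ of a soft arc leaving $S$. At $x^\eta$, the soft arcs leaving $S$ have $f_e<\gamma$, and the hard ones have $f_e<-\Lambda\le\gamma$.

On the other hand, $x^\circ$ cannot be improved by raising its coordinates in $S$. So at $x^\circ$ either a tight hard arc enters $S$, or a soft arc with term at least $\gamma$ does. In both cases this arc has $f_e(x^\eta)>\gamma$. Thus $x^\eta$ is not balanced at $S$, a contradiction. This proves~\eqref{e:eta}, and letting $\eta\to0$ shows that $x^\circ$ is unique.

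Put $\delta=\epsilon/(10(n+1)^2)$. By~\eqref{e:eta} and Theorem~\ref{t:main}, in $\tO(n^2\log(M/\epsilon))$ operations we find $\hat x$ with $\hat x_0=0$ and $\|\hat x-x^\circ\|_\infty\le\delta$.

Let $\lambda^*$ be the largest term at $x^\circ$. It is the weight of a cycle divided by its number of soft arcs, so its denominator is at most $n+1$ (see also~\cite{PSW}). The largest term at $\hat x$ is within $2\delta$ of $\lambda^*$, and this determines $\lambda^*$. Let $N$ be the least multiple of its denominator with $N\ge1/\epsilon$. Then $2N\delta(n+1)<1$. So we can find $\vartheta\in[0,1)$ such that no $N\hat x_i+\vartheta$ is within $N\delta$ of an integer. Put
\[
x_i=\frac{\lfloor N\hat x_i+\vartheta\rfloor}{N}=\frac{\lfloor Nx^\circ_i+\vartheta\rfloor}{N}.
\]
Then $x_0=0$ and $\|x-x^\circ\|_\infty\le\epsilon$. This rounding of $x^\circ$ preserves every inequality $x_j-x_i\le\gamma$ with $N\gamma$ an integer. Hence $x$ is feasible and all its terms are at most $\lambda^*$.
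\end{proof}

Fixing a strategy of player Max turns a two-sided system into an alcoved polyhedron~\cite{PSW}. So, under its assumptions, Theorem~\ref{t:quad} applies to the subproblem solved in each Newton iteration of~\cite{PSW}.

\subsection{Two-sided constraints}

The lexicographic optimum over a general tropical polyhedron is much harder to find.

\begin{proposition}
It is NP-hard to find, within $1/3$ in every coordinate, a lexicographic minimizer of the terms~\eqref{e:terms} subject to $U\otimes x\oplus b\le V\otimes x\oplus d$. This holds even if $C$ has no finite entries and $p=q=0$.
\end{proposition}
\begin{proof}
Given a graph with at least one edge, impose $1\le x_i\oplus x_j$ for each edge $\{i,j\}$. The terms are $\pm x_i$, and the least possible value of the largest term is $1$. At a point attaining this value, the nodes with $x_i=1$ form a vertex cover. A lexicographic minimizer has as few terms equal to $1$ as possible, and then all its other coordinates are $0$. So it is the indicator vector of a minimum vertex cover.
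\end{proof}

\subsection{Example}

\begin{example}
Take no constraints, $p_1=1$, $q=0$ and $c_{k+1,k}=0$ for $1\le k<n$. Let all other entries of $p$ and $C$ be $-\infty$. The objective is strongly connected, and its terms are
\[
1-x_1,\qquad x_k\ \ (1\le k\le n),\qquad x_k-x_{k+1}\ \ (1\le k<n).
\]
The optimal value is $1/2$. It is attained on a large set, which contains both $(\frac12,\frac12,\dots,\frac12)$ and $(\frac12,0,\dots,0)$. The first level forces $x_1=1/2$. Then the terms $x_2$ and $1/2-x_2$ force $x_2=1/4$, and so on. Thus $x^\circ_k=2^{-k}$.

The optimal value has a small denominator, but the lexicographic optimum does not. For this reason, rounding an approximation with $O(\log(nM))$ bits does not recover $x^\circ$. We do not know whether $x^\circ$ can be found exactly in nearly quadratic time.
\end{example}

\appendix
\section{Proof of Proposition~\ref{p:cover}}

Let $\vol S$ be the sum of $1+\deg_Hv$ over $v\in S$, counting arcs in both directions. Put $h=\max\{8,\lceil\log_2(2N)\rceil\}$. We describe a procedure for a set $S$, which is first called on the set of all nodes. While $S$ is nonempty, it does the following.

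Pick $v\in S$. Let $O_i$ be the set of nodes at distance at most $i\delta$ from $v$ in the subgraph $H[S]$. Take the least $i$ with $\vol O_{i+1}\le(1+1/h)\vol O_i$, and put $O=O_i$ and $O^+=O_{i+1}$. Since $(1+1/h)^h\ge2$, we have $i\le h^2$. Define $I$ and $I^+$ in the same way, using distances to $v$. The two searches are run by Dijkstra's algorithm, in alternating steps. There are two cases.
\begin{itemize}
\item One of the searches ends with volume at most $\frac23\vol S$. Stop at the first one that does, say the search for $O$. Call the procedure recursively on $O^+$, and continue with $S\setminus O$.
\item Neither search does. Then $\vol(O\cap I)\ge\frac13\vol S$. List the set $O^+\cap I^+$, and continue with $S\setminus(O\cap I)$.
\end{itemize}

Every listed set has diameter at most $2(h^2+1)\delta$. Let $B\subseteq S$ induce a subgraph of diameter at most $\delta$. If $B$ meets $O$ then $B\subseteq O^+$, and if $B$ meets $I$ then $B\subseteq I^+$. So $B$ is either listed inside $O^+\cap I^+$, or contained in the set of the recursive call, or contained in the remaining part of $S$. By induction, $B$ lies in a listed set.

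In both cases the work is $O(\log N)$ times the volume removed from $S$. The recursive calls made from $S$ have total volume at most $(1+1/h)\vol S$, and each has volume at most $\frac34\vol S$. Hence the depth of the recursion is $O(h)$, and the total volume at each depth is $O(N)$. The total work is $O(N\log^2N)$. \qed

\begin{thebibliography}{99}
\bibitem{AGG} M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, Int. J. Algebra Comput. 22 (2012) 1250001.
\bibitem{AKSV} C. Albrecht, B. Korte, J. Schietke, J. Vygen, Maximum mean weight cycle in a digraph and minimizing cycle time of a logic chip, Discrete Appl. Math. 123 (2002) 103--127.
\bibitem{BFGT} M. A. Bender, J. T. Fineman, S. Gilbert, R. E. Tarjan, A new approach to incremental cycle detection and related problems, ACM Trans. Algorithms 12 (2016), Art. 14.
\bibitem{BCF} K. Bringmann, A. Cassis, N. Fischer, Negative-weight single-source shortest paths in near-linear time: now faster!, FOCS 2023.
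\bibitem{But} P. Butkovi\v{c}, Max-linear Systems: Theory and Algorithms, Springer, 2010.
\bibitem{CLRS} S. Chechik, Y. P. Liu, O. Rotem, A. Sidford, Constant girth approximation for directed graphs in subquadratic time, STOC 2020.
\bibitem{GKS} S. Gaubert, R. D. Katz, S. Sergeev, Tropical linear-fractional programming and parametric mean payoff games, J. Symbolic Comput. 47 (2012) 1447--1478.
\bibitem{HLLZ} I. M. Hair, G. Z. Li, J. Li, J. Zhang, Bellman-Ford in almost-linear time, arXiv:2607.19346.
\bibitem{HS} D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843--862.
\bibitem{HPTH} J. Hook, J. Pestana, F. Tisseur, J. Hogg, Max-balanced Hungarian scalings, SIAM J. Matrix Anal. Appl. 40 (2019) 320--346.
\bibitem{Kri} N. Krivulin, A constrained tropical optimization problem: complete solution and application example, Contemp. Math. 616 (2014) 163--177.
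\bibitem{KRSS} R. Kyng, A. Rao, S. Sachdeva, D. A. Spielman, Algorithms for Lipschitz learning on graphs, COLT 2015.
\bibitem{OV} J. B. Orlin, L. A. V\'egh, Directed shortest paths via approximate cost balancing, SODA 2021.
\bibitem{PSW} J. Parsons, S. Sergeev, H. Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.
\bibitem{Pre} F. P. Preparata, An optimal real-time algorithm for planar convex hulls, Comm. ACM 22 (1979) 402--405.
\bibitem{GVW} M. Probst Gutenberg, V. Vassilevska Williams, N. Wein, New algorithms and hardness for incremental single-source shortest paths in directed graphs, STOC 2020.
\bibitem{RSS} U. G. Rothblum, H. Schneider, M. H. Schneider, Characterizations of max-balanced flows, Discrete Appl. Math. 39 (1992) 241--261.
\bibitem{SS} H. Schneider, M. H. Schneider, Max-balancing weighted directed graphs and matrix scaling, Math. Oper. Res. 16 (1991) 208--222.
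\bibitem{SchS} L. J. Schulman, A. Sinclair, Analysis of a classical matrix preconditioning algorithm, J. ACM 64 (2017), Art. 9.
\bibitem{UY} J. D. Ullman, M. Yannakakis, High-probability parallel transitive-closure algorithms, SIAM J. Comput. 20 (1991) 100--125.
\bibitem{YTO} N. E. Young, R. E. Tarjan, J. B. Orlin, Faster parametric shortest path and minimum-balance algorithms, Networks 21 (1991) 205--221.
\end{thebibliography}

\end{document}
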